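\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ee}{{\mathbf e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Efficiency of Signs and Ranks for LRD Gaussian Data]
{Efficiency of Signs and Ranks for Change-Points in Long-Range Dependent Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Gaussian time series with covariance matrix $\Sigma$, a shift $\delta$ of the mean carries the Kullback--Leibler information $\frac12\delta^T\Sigma^{-1}\delta$. We prove that reducing the data to their signs loses an amount of exact order $\delta^T\Sigma^{-2}\delta$, as if white noise had been added. The shift need not be small. We assume bounded means, polynomially decaying correlations, and a spectral density that is bounded below and is $O(\lambda^{-2})$. The same holds, modulo constant shifts, for the signs about the sample median.

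We draw three consequences for fractional Gaussian noise, FARIMA and similar long-range dependent processes with known autocovariances of order $k^{-D}$. A level shift of fixed height carries information of order $n^D$, and the loss has order $n^{2D-1}$, $\log n$ or $1$ according as $D>\frac12$, $D=\frac12$ or $D<\frac12$. For bounded shifts, the best rank test has asymptotic relative efficiency $1$ with respect to the most powerful test, no matter whether the shift, the level or the type II error tends to zero. Finally, the signs suffice to detect a given shift sequentially with the asymptotically minimal delay, which is an explicit multiple of $(\log\gamma)^{1/D}$ when the mean time to a false alarm is $\gamma$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Procedures for detecting a change in the level of a time series are often based on signs or ranks, because these are insensitive to outliers. For independent Gaussian data, the price of this robustness is well understood. The signs keep at most a fraction $2/\pi$ of the information about a small shift. The ranks keep all the information about a small shift, but only part of the information about a shift of fixed height; see H\'ajek (1974) for what rank tests can achieve in that case.

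Dehling, Rooch and Taqqu (2017) discovered that the picture changes under long-range dependence (LRD). For Gaussian data, the Wilcoxon change-point test has asymptotic relative efficiency (ARE) $1$ with respect to the CUSUM test. Tewes (2017) obtained the same value for Kolmogorov--Smirnov and Cram\'er--von Mises tests, and Betken and Wendler (2022) for general rank scores. For M-estimators, the phenomenon goes back to Beran (1991). These results compare particular statistics with each other, at a fixed level and for shifts that tend to zero. They rest on the fact that the first term of a Hermite expansion dominates the typical fluctuations.

They leave open whether signs and ranks contain all the information in the data. This question has to be asked about the best procedures, and also about shifts of fixed height. Error probabilities are then exponentially small in a power of the sample size, and the first Hermite term no longer dominates. The same difficulty arises in sequential detection, where false alarms have to be very rare.

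In the present paper, we answer this question for Gaussian data. Our main result, Theorem~\ref{th:main}, is a two-sided finite sample inequality for the information lost by the signs. It is valid for shifts of any shape, and under both short-range and long-range dependence. In Section~3, we apply it to a level shift and show that the likelihood ratio of the signs approximates that of the full data, even on the scale of large deviations. In Section~4, we deduce that rank tests are fully efficient under LRD, simultaneously in the senses of Pitman, Bahadur, Hodges--Lehmann and Chernoff. In Section~5, we show that one bit per observation suffices for asymptotically optimal sequential detection.

The idea that quantization acts like additive white noise goes back to Bennett (1948), for fine quantizers. For a single bit, there are moment bounds on the Fisher information; see Stein, Mezghani and Nossek (2014). In our setting these involve the noise $\sgn(\xi_i)-\sqrt{2/\pi}\,\xi_i$, which may itself be long-range dependent. Our proof uses convexity in place of Hermite expansions. It starts from an argument of Bobkov and Ledoux (2000). Two facts about Gaussian lattice fields are related in spirit: their large deviations are produced by slowly varying shifts (Bolthausen and Deuschel, 1993), and pinning at scattered sites localizes them (Deuschel and Velenik, 2000).

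The minimax theory of sequential detection is due to Lorden (1971), Pollak (1985) and Lai (1998), for information that grows linearly in time. Liang, Tartakovsky and Veeravalli (2023) allow nonlinear growth for independent observations, and Chronopoulou and Fellouris (2013) treat fully observed fractional diffusions. Xie and Cardone (2026) study one-bit measurements in parametric models. Our lower bound on the delay follows Lai's method. The new point is that it is attained by the signs.

We consider observations
\begin{equation}
 X_i=\mu_i+\xi_i,\qquad i\geq 1,
\end{equation}
where $(\xi_i)_{i\in\Z}$ is a stationary Gaussian process with mean zero, variance $1$ and autocovariances $\rho(k)=\int e^{ik\lambda}f(\lambda)$. Integrals without a differential are taken over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$. We use two assumptions, each with some $0<D<1$.
\begin{itemize}
\item[(A1)] There are $a,C>0$ with $2a^2\leq f(\lambda)\leq C\lambda^{-2}$ and $|\rho(k)|\leq Ck^{-D}$, $k\geq1$.
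\item[(A2)] $f(\lambda)=|1-e^{i\lambda}|^{D-1}f_*(\lambda)$, where $f_*$ is positive and Lipschitz on the circle.
\end{itemize}
Assumption (A1) admits i.i.d.\ data. Assumption (A2) covers fractional Gaussian noise with Hurst parameter $1-D/2$ and invertible FARIMA processes with $d=(1-D)/2$. Under (A2), the function $f-f_*(0)|1-e^{i\lambda}|^{D-1}$ is absolutely continuous, so its Fourier coefficients are $O(1/k)$. Hence $\rho(k)\sim Lk^{-D}$ for a constant $L>0$, and (A2) implies (A1).

We compare $X=(X_1,\ldots,X_n)$ with the signs and the median signs,
\[
 S=(\sgn X_i)_{i\leq n},\qquad M=\big(\sgn(X_i-X_{(\lceil n/2\rceil)})\big)_{i\leq n}.
\]
Observe that $M$ is a function of the ranks. The spectral density is regarded as known. Our procedures involve Gaussian orthant probabilities, and we do not discuss their computation.

Throughout, $\Sigma=(\rho(i-j))_{i,j\leq n}$, $|u|$ is the Euclidean norm, $\hat u(\lambda)=\sum_ju_je^{ij\lambda}$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $x\asymp y$ for $cy\leq x\leq Cy$.

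\section{Information Lost by Signs and Ranks}
Let $P_\mu$ denote the distribution of $X$ when the mean vector is $\mu\in\R^n$. Given a second mean vector $\mu'$, we put
\[
 \delta=\mu-\mu',\qquad s=\Sigma^{-1}\delta,\qquad K=\tfrac12\,\delta^T\Sigma^{-1}\delta=\tfrac12\,s^T\Sigma s .
\]
The log-likelihood ratio of $P_\mu$ to $P_{\mu'}$ is $\Lambda=K+s\cdot(X-\mu)$, and $K=E_\mu\Lambda$ is the Kullback--Leibler information. For a statistic $Y$, let $\Lambda_Y$ be the log-likelihood ratio based on $Y$ alone, and let $K_Y=E_\mu\Lambda_Y$.

\begin{theorem}\label{th:main}
Assume (A1) and let $\bar\mu>0$. There are constants $c,C,n_0$, depending only on $f$ and $\bar\mu$, with the following property. For all $n\geq n_0$, all $\mu\in[-\bar\mu,\bar\mu]^n$ and all $\mu'\in\R^n$,
\begin{equation}\label{eq:main}
 c\,|\Sigma^{-1}\delta|^2\leq K-K_S\leq C\,|\Sigma^{-1}\delta|^2 .
\end{equation}
If $\sum_is_i=0$, the same inequalities hold for $K-K_M$.
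\end{theorem}

\begin{remark}{\rm
(i) Adding independent standard normal variables to the data lowers the information by $\frac12s^T\Sigma(\Sigma+I)^{-1}s\asymp|s|^2$. Up to constants, taking signs has the same effect.
\\[1mm]
(ii) The distribution of $M$ does not change when a constant is added to $\mu'$. Exactly one such constant gives $\sum_is_i=0$, namely the one that minimizes $K$.
\\[1mm]
(iii) The upper bound passes to every statistic that determines $S$, such as clipped data or signed ranks. When $\sum_is_i=0$, it also passes to the ranks.
}\end{remark}

We now prepare the proof. Let $Y$ stand for $S$ or $M$, let expectations refer to $P_\mu$, and define
\[
 \Psi_Y(u)=\log E\big[e^{u\cdot(X-E[X|Y])}\,\big|\,Y\big],\qquad u\in\R^n .
\]
Since $e^{-\Lambda_Y}=E[e^{-\Lambda}|Y]$, we have
\begin{equation}\label{eq:Z}
 \Lambda-\Lambda_Y=s\cdot(X-E[X|Y])+\Psi_Y(-s),\qquad K-K_Y=E\,\Psi_Y(-s).
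\end{equation}
Thus we have to show that the data, given $Y$, fluctuate like white noise. The following lemma is a special case of the modified logarithmic Sobolev inequalities of Bobkov and Ledoux (2000) and Gentil (2008). We include their argument. It is important for us that the expectation on the right-hand side is taken under the untilted distribution.

\begin{lemma}\label{le:convex}
Let $V:\R^N\to\R$ be smooth and strongly convex, and let $U$ have density $e^{-V}$. Put
\[
 B(x,y)=V(x+y)-V(x)-\nabla V(x)\cdot y,\qquad B^*(x,u)=\sup_y\{u\cdot y-B(x,y)\}.
\]
Then $\log Ee^{u\cdot(U-EU)}\leq EB^*(U,u)$ for all $u$.
\end{lemma}

{\em Proof.} Let $0<r<1$, $z=(1-r)x+rx'$ and $y=x'-z$. By convexity, $(1-r)V(x)\geq(1-r)V(z)-r\nabla V(z)\cdot y$. Therefore
\[
 -(1-r)V(x)+r\big(u\cdot x'-V(x')\big)\leq-V(z)+r\big(u\cdot z+B^*(z,u)\big).
\]
The Pr\'ekopa--Leindler inequality gives $(Ee^{u\cdot U})^r\leq E\exp\{r(u\cdot U+B^*(U,u))\}$. By strong convexity, $B^*(\cdot,u)$ is bounded. Take logarithms, divide by $r$ and let $r\to0$. \hfill$\Box$
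\medskip

By (A1), we may write $X=\eta+aW$, where $W$ is standard Gaussian and $\eta$ is an independent Gaussian vector with mean $\mu$ and covariance matrix $\Sigma_0=\Sigma-a^2I\geq a^2I$. Let $\theta=0$ if $Y=S$, and $\theta=X_{(\lceil n/2\rceil)}$ if $Y=M$, so that $Y_j=\sgn(X_j-\theta)$.

Put $q=-\log\Phi$. The number $1-q''(x)$ is the variance of an $N(x,1)$ variable conditioned to be positive. We have $0<q''<1$, $q''(-\infty)=1$ and $q''(\infty)=0$. Fix $R>0$ and let $C_R=a^2/\inf_{x\leq2R/a}q''(x)$.

We call a site $j$ {\em high} if $|\eta_j|\leq R$ and $X_j>R$, and {\em low} if $|\eta_j|\leq R$ and $X_j<-R$. The vector $t=0$ is always called {\em admissible}. A vector $t\neq0$ is admissible if $|\theta|\leq R$, if $t$ is positive only at low sites and negative only at high sites, and if, in the case $Y=M$, also $\sum_jt_j=0$. Define
\begin{equation}\label{eq:Q}
 Q(u)=\inf\big\{(u-t)^T\Sigma(u-t)+C_R|t|^2:\ t\mbox{ admissible}\big\}.
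\end{equation}
Note that $Q(u)\leq u^T\Sigma u$ and that $Q(pu)=p^2Q(u)$ for $p>0$.

\begin{lemma}\label{le:Q}
For all $u\in\R^n$ and $R>0$, we have $\Psi_Y(u)\leq E[Q(u)|Y]+a^2|u|^2$.
\end{lemma}

{\em Proof.} Given $Y$, the vector $\eta$ (if $Y=S$) or $(\eta,\theta)$ (if $Y=M$) has a density proportional to $e^{-V}$, where
\[
 V=\tfrac12(\eta-\mu)^T\Sigma_0^{-1}(\eta-\mu)+\sum_{j:Y_j\neq0}q\Big(\frac{Y_j(\eta_j-\theta)}{a}\Big)+\sum_{j:Y_j=0}\frac{(\theta-\eta_j)^2}{2a^2}.
\]
The last sum is empty for $S$ and has one term for $M$. In both cases, $V$ is strongly convex. Let $(y,y_0)$ be an increment of $(\eta,\theta)$, with $y_0=0$ if $Y=S$. Then $B\geq\frac12y^T\Sigma_0^{-1}y+\sum_jB_j$, where $B_j\geq0$ is the contribution of the $j$-th term involving $q$.

Let $t$ be admissible, so that $t\cdot y=\sum_jt_j(y_j-y_0)$. If $t_j(y_j-y_0)>0$, then $Y_j(y_j-y_0)<0$. Along the increment, the argument of $q$ then starts at a point not exceeding $2R/a$ and decreases. Thus $B_j\geq(y_j-y_0)^2/(2C_R)$. It follows that in all cases
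\[
 t_j(y_j-y_0)-B_j\leq\tfrac12C_Rt_j^2 .
\]
Moreover, $(u-t)\cdot y-\frac12y^T\Sigma_0^{-1}y\leq\frac12(u-t)^T\Sigma(u-t)$. Hence $u\cdot y-B\leq\frac12Q(u)$, and Lemma~\ref{le:convex} yields
\begin{equation}\label{eq:eta}
 \log E\big[e^{u\cdot(\eta-E[\eta|Y])}\,\big|\,Y\big]\leq\tfrac12E[Q(u)|Y].
\end{equation}

Each value of $Y$ corresponds to a convex set $\mathcal C$ of pairs $(\eta,W)$, and
\[
 E\big[e^{v\cdot W};\,(\eta,W)\in\mathcal C\big]=e^{|v|^2/2}\,P\big((\eta,W+v)\in\mathcal C\big).
\]
By Pr\'ekopa's theorem, the last probability is log-concave in $v$. Bounding its logarithm by the tangent at $v=0$, we get
\begin{equation}\label{eq:W}
 \log E\big[e^{v\cdot(W-E[W|Y])}\,\big|\,Y\big]\leq\tfrac12|v|^2 .
\end{equation}
The lemma follows from the Cauchy--Schwarz inequality, (\ref{eq:eta}) at $2u$, and (\ref{eq:W}) at $v=2au$. \hfill$\Box$
\medskip

We record three consequences of (A1). Let $J$ be a set of $r$ sites and $\Sigma_J$ the corresponding submatrix of $\Sigma$. Estimating row sums gives
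\begin{equation}\label{eq:norm}
 \|\Sigma_J\|\leq Cr^{1-D}.
\end{equation}
By Gaussian concentration of the Euclidean norm, it follows that for $x\geq1$
\begin{equation}\label{eq:conc}
 P\Big(\sum_{j\in J}(\eta_j-\mu_j)^2>x^2r\Big)+P\Big(\sum_{j\in J}\xi_j^2>x^2r\Big)\leq2e^{-c(x-1)^2r^D}.
\end{equation}
Finally, if $\sum_iu_i=\sum_it_i$ and $v_j=\sum_{i\leq j}(u_i-t_i)$, then
\begin{equation}\label{eq:dipole}
 (u-t)^T\Sigma(u-t)=\int|1-e^{i\lambda}|^2|\hat v|^2f\leq C|v|^2 .
\end{equation}
So moving weights over short distances is cheap, however long the memory is.
\medskip

{\em Proof of Theorem~\ref{th:main}.} Let $u=-s$ and $R=\bar\mu+4$. Outside the events in (\ref{eq:conc}) with $x=2$, at least $3r/4$ sites of $J$ satisfy $|\eta_j|\leq R$, and at least $3r/4$ satisfy $|X_j|\leq R$. Given $\eta$, the sites with $|\eta_j|\leq R$ are independently high, and likewise low, with probability at least $\Phi(-2R/a)$. Therefore
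\begin{equation}\label{eq:gap}
 P(J\mbox{ has no high site or no low site})\leq Ce^{-cr^D},\qquad P(|\theta|>R)\leq Ce^{-cn^D}.
\end{equation}

We first prove the upper bound. The event that $|\theta|>R$, or that the whole sample lacks a high or a low site, has probability at most $Ce^{-cn^D}$. On this event we use $Q(u)\leq n|u|^2$, which contributes at most $C|u|^2$ to $EQ(u)$.

Outside this event, we move each positive weight $u_i$ to a nearest low site and each negative weight to a nearest high site. The resulting vector $t$ has the same sum as $u$ and is admissible. Let $r_i$ be the smallest radius such that there are a high and a low site within distance $r_i$ of $i$. A weight $u_i$ can reach or cross $j$ only if $r_i\geq|i-j|$. With $v$ as in (\ref{eq:dipole}), we thus have
\[
 \max(|t_j|,|v_j|)\leq w_j:=\sum_{i=1}^n|u_i|\,1_{\{r_i\geq|i-j|\}},\qquad 1\leq j\leq n,
\]
and hence $Q(u)\leq C|w|^2$. By (\ref{eq:gap}), $P(r_i\geq r)\leq Ce^{-cr^D}$ for $0\leq r<n$. Minkowski's inequality gives
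\[
 (Ew_j^2)^{1/2}\leq C\sum_i|u_i|\,e^{-c|i-j|^D},
\]
and Young's convolution inequality gives $E|w|^2\leq C|u|^2$. Thus $EQ(u)\leq C|u|^2$. The upper bound follows from (\ref{eq:Z}) and Lemma~\ref{le:Q}.

For the lower bound, let $\mathcal G$ be the $\sigma$-field generated by $(\eta,\theta,Y)$. By Jensen's inequality,
\[
 E\,\Psi_Y(u)=E\log E[e^{u\cdot X}|Y]-u\cdot\mu\geq E\log E\big[e^{u\cdot(X-E[X|\mathcal G])}\,\big|\,\mathcal G\big].
\]
Given $\mathcal G$, the $X_j$ with $Y_j\neq0$ are independent $N(\eta_j,a^2)$ variables conditioned on $Y_j(X_j-\theta)>0$. The last logarithm is therefore a sum of nonnegative terms $g_j(u_j)$, where $g_j(0)=g_j'(0)=0$ and
\[
 g_j''(x)=a^2\Big(1-q''\big(Y_j(\eta_j-\theta)/a+aY_jx\big)\Big).
\]
Suppose that $|\theta|\leq R$, and that $j$ is high if $u_j>0$ and low if $u_j<0$. For $x$ between $0$ and $u_j$, the argument of $q''$ is then at least $-2R/a$, so that $g_j(u_j)\geq cu_j^2$. This event has probability at least $\frac12\Phi(-2R/a)-Ce^{-cn^D}$, which is bounded away from zero for $n\geq n_0$. Summing over $j$ completes the proof. \hfill$\Box$

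\section{Information about a Level Shift}
Fix $0<\tau<1$ and $h_0>0$. Let $k=[n\tau]$, $\ee=(1_{\{i>k\}})_{i\leq n}$ and $\one=(1,\ldots,1)^T$. For $0<|h|\leq h_0$, we consider two settings.
\begin{itemize}
\item[(S)] The initial level $\mu_0$ is known and fixed. We take $Y=S$, $\mu'=\mu_0\one$ and $\mu=\mu'+h\ee$.
\item[(M)] The initial level is unknown. We take $Y=M$ and $\mu=h\ee$, and $\mu'$ is the constant vector that minimizes $K$.
\end{itemize}
In both settings, $\delta=h\Pi\ee$. Here $\Pi$ is the identity in (S), and in (M) it is the projection onto the orthogonal complement of $\one$ for the inner product $x^T\Sigma^{-1}y$. Constants may now depend on $\tau$, $h_0$ and $\mu_0$, but not on $h$. By (\ref{eq:norm}), for large $n$,
\begin{equation}\label{eq:Klow}
 2K\geq|\delta|^2/\|\Sigma\|\geq c\,n^D\max_i\delta_i^2\geq c\,h^2n^D .
\end{equation}

\begin{theorem}\label{th:loss}
In both settings, the following holds uniformly in $0<|h|\leq h_0$ as $n\to\infty$.

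{\rm (a)} Assume (A1). If $f(\lambda)\to\infty$ as $\lambda\to0$, then $K_Y/K\to1$. If $f$ is bounded, then $K_Y/K\leq1-c$.

{\rm (b)} Assume (A2). Then $K/(h^2n^D)$ converges to a positive finite limit, and
\[
 K-K_Y\asymp h^2\times\left\{\begin{array}{ll}
 n^{2D-1}&\mbox{ for }D>1/2,\\
 \log n&\mbox{ for }D=1/2,\\
 1&\mbox{ for }D<1/2.
 \end{array}\right.
\]
\end{theorem}

In order to compare error probabilities, we also need to know that large losses are very unlikely.

\begin{theorem}\label{th:exp}
Assume (A2) and let $\eps,A>0$. In both settings there is an $n_1$ such that, for all $n\geq n_1$ and $0<|h|\leq h_0$,
\[
 P_\mu(\Lambda_Y<\Lambda-\eps K)\leq2e^{-AK},\qquad P_{\mu'}(\Lambda_Y>\Lambda+\eps K)\leq2e^{-AK}.
\]
\end{theorem}

\begin{remark}{\rm
(i) For $D<1/2$ and fixed $h$, the information tends to infinity, while the total amount lost by keeping one bit per observation stays bounded. The threshold corresponds to the Hurst parameter $3/4$, which also appears in Cheridito's (2001) study of sums of Brownian and fractional Brownian motion.
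\\[1mm]
(ii) For a constant shift $\delta=h\one$, Theorem~\ref{th:main} and (\ref{eq:smooth}) below give $K-K_S\leq Ch^2n^{2D-1}$ under (A2). For $D<1/2$, this loss even tends to zero.
}\end{remark}

The proofs require two lemmas on $\Sigma^{-1}$. We put $d=(1-D)/2$ and $f_0(\lambda)=|1-e^{i\lambda}|^{-2d}$. Let $\pi_j$ and $\psi_j$ be the Taylor coefficients of $(1-z)^d$ and $(1-z)^{d-1}$, so that $|\pi_j|\asymp j^{-1-d}$ and $\psi_j\sim j^{-d}/\Gamma(1-d)$. By Hosking (1981), the prediction error filter of order $n$ for $f_0$ and its error variance are
\begin{equation}\label{eq:hosking}
 A_n(z)=\sum_{j=0}^n\frac{\pi_j\psi_{n-j}}{\psi_n}z^j,\qquad
 v_n^0=\prod_{j>n}\Big(1-\frac{d^2}{(j-d)^2}\Big)^{-1}=1+O(1/n).
\end{equation}

\begin{lemma}\label{le:toeplitz}
Assume (A2). Let $x\in\R^n$, and let $g$ be any finitely supported extension of $x$ to $\Z$. Then
\[
 x^T\Sigma^{-1}x\leq C\int|\lambda|^{1-D}|\hat g|^2,\qquad
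 |\Sigma^{-1}x|^2\leq C\int(|\lambda|+1/n)^{2-2D}|\hat g|^2 .
\]
\end{lemma}

{\em Proof.} Let $u=\Sigma^{-1}x$. Then $u^T\Sigma u=u\cdot g\leq(u^T\Sigma u)^{1/2}(\int|\hat g|^2/f)^{1/2}$, which proves the first inequality.

Let $\varphi_j$ be the orthonormal polynomials on the unit circle for the weight $f$, and let $\varphi_j^*$ be the reversed polynomials, which have the same modulus on the circle. The Christoffel--Darboux formula (Szeg\H{o}, 1975, Theorem~11.4.2) states that
\begin{equation}\label{eq:CD}
 \mathcal K(z,w):=\sum_{j<n}\varphi_j(z)\overline{\varphi_j(w)}
 =\frac{\varphi_n^*(z)\overline{\varphi_n^*(w)}-\varphi_n(z)\overline{\varphi_n(w)}}{1-z\bar w}.
\end{equation}
We write $\varphi_j^0$ and $\mathcal K^0$ for the same objects with weight $f_0$. We claim that
\begin{equation}\label{eq:opuc}
 |\varphi_n(e^{i\lambda})|^2\leq C\omega_n(\lambda),\qquad\omega_n(\lambda):=(|\lambda|+1/n)^{2d}.
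\end{equation}
The number $\psi_nA_n(1)$ is the $n$-th coefficient of $(1-z)^{2d-1}$, so $A_n(1)=O(n^{-d})$. Moreover,
\[
 |A_n(e^{i\lambda})-A_n(1)|\leq C\sum_{1\leq j\leq n/2}\frac{\min(1,j|\lambda|)}{j^{1+d}}+\frac Cn\sum_{n/2<j\leq n}(n-j+1)^{-d}\leq C(|\lambda|^d+n^{-d}).
\]
As $|\varphi_n^0|=|A_n|/\sqrt{v_n^0}$, this proves (\ref{eq:opuc}) for $f_0$. We pass to $f$ by the classical argument of Korous. Expanding $\varphi_n$ in the $\varphi_j^0$, and using that $\varphi_n$ is orthogonal in $L^2(f)$ to polynomials of lower degree, we get for $|z|=1$
\[
 \varphi_n(z)=\varphi_n^0(z)\int\varphi_n\overline{\varphi_n^0}f_0
 +\int\mathcal K^0(z,\cdot)\,\varphi_n\Big(1-\frac{f_*}{f_*(z)}\Big)f_0 .
\]
By (\ref{eq:CD}) and the Lipschitz condition, the right-hand side has modulus at most $C|\varphi_n^0(z)|\int|\varphi_n||\varphi_n^0|f_0\leq C|\varphi_n^0(z)|$. This proves (\ref{eq:opuc}).

Now number the sites $0,\ldots,n-1$. The equation $\Sigma u=x$ says that $\hat u$ is the projection in $L^2(f)$ of $\hat g/f$ onto the polynomials of degree less than $n$. Let $P_+$ be the projection onto nonnegative frequencies. Then (\ref{eq:CD}) gives
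\[
 \hat u=\varphi_n^*\,P_+(\overline{\varphi_n^*}\,\hat g)-\varphi_n\,P_+(\overline{\varphi_n}\,\hat g).
\]
Since $0<2d<1$, the product of the averages of $\omega_n$ and $1/\omega_n$ over an arc is bounded, uniformly in the arc and in $n$. By the theorem of Hunt, Muckenhoupt and Wheeden (1973), this implies that $P_+$ is bounded on $L^2(\omega_n)$, uniformly in $n$. Applying (\ref{eq:opuc}) twice, we obtain $|u|^2\leq C\int\omega_n^2|\hat g|^2$. \hfill$\Box$

\begin{lemma}\label{le:split}
Assume (A2). Then $K/(h^2n^D)$ has a positive finite limit, and $\max_i|\delta_i|\leq C|h|$. For every $0<\vartheta<1-\tau$ and all large $n$, we can write $s=s'+s''$ with
\[
 s'^T\Sigma s'\leq C\vartheta^Dh^2n^D,\qquad|s''|^2\leq C_\vartheta h^2n^{2D-1},
\]
where $C$ does not depend on $\vartheta$, and where $\sum_is_i''=0$ in setting (M).
\end{lemma}

{\em Proof.} Put $\|x\|_n^2=n^{-D}x^T\Sigma^{-1}x$. Suppose that $x$ is supported on $r$ consecutive sites, on which it is monotone and bounded by $1$. Then $|\hat x|\leq C\min(r,1/|\lambda|)$, and Lemma~\ref{le:toeplitz} gives $\|x\|_n^2\leq C(r/n)^D$. In particular, $K\leq Ch^2n^D$, and (\ref{eq:Klow}) gives the bound on $\delta$.

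Next, let $x_i=\zeta(i/n)$, where $\zeta$ is Lipschitz on $[0,1]$. Extend $\zeta$ to a Lipschitz function with compact support and put $g_i=\zeta(i/n)$, $i\in\Z$. By Parseval's identity, $\int(|\lambda|+1/n)^2|\hat g|^2\leq C_\zeta/n$. Thus Lemma~\ref{le:toeplitz} yields
\begin{equation}\label{eq:smooth}
 |\Sigma^{-1}x|^2\leq C_\zeta\,n^{2D-1}.
\end{equation}
Let $\zeta_n(y)=x_{\lceil ny\rceil}$, and let $T_n$ be the operator on $L^2[0,1]$ with kernel $n^D\rho(\lceil ny\rceil-\lceil ny'\rceil)$. Then
\[
 \|x\|_n^2=\sup_{\phi\in L^2[0,1]}\{2\langle\phi,\zeta_n\rangle-\langle\phi,T_n\phi\rangle\}.
\]
The supremum is attained at $\phi(y)=n^{1-D}(\Sigma^{-1}x)_{\lceil ny\rceil}$, so by (\ref{eq:smooth}) it may be restricted to a fixed ball. The kernels are bounded by $C|y-y'|^{-D}$ and converge to $L|y-y'|^{-D}$ uniformly away from the diagonal. By Schur's test, $T_n$ converges in norm. Hence $\|x\|_n$ converges.

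Now let $\zeta$ be $0$ on $[0,\tau]$, $1$ on $[\tau+\vartheta,1]$ and linear in between. Then $\|\ee-x\|_n^2\leq C\vartheta^D$ for large $n$. Put $s'=h\Sigma^{-1}\Pi(\ee-x)$ and $s''=h\Sigma^{-1}\Pi x$. The bound on $s'$ holds because $\Pi$ is a contraction for $\|\cdot\|_n$. We have $\Pi x=x-b\one$ with $|b|\leq\|x\|_n/\|\one\|_n\leq C$, since $\|\one\|_n\geq c$ by (\ref{eq:norm}). So the bound on $s''$ follows from (\ref{eq:smooth}).

Finally, letting $\vartheta\to0$, we see that $\|\ee-b\one\|_n^2$ converges for every real $b$. This is a quadratic polynomial in $b$ whose leading coefficient is bounded below, so its minimum converges as well. Thus $K/(h^2n^D)$ converges in both settings, and the limit is positive by (\ref{eq:Klow}). \hfill$\Box$
\medskip

{\em Proof of Theorem~\ref{th:loss}.} By Theorem~\ref{th:main}, $K-K_Y\asymp|s|^2$. Note that $|s|^2/K$ does not depend on $h$.

(a) If $f$ is bounded, then $|s|^2\geq2K/\sup f$. Suppose now that $f(\lambda)\to\infty$ as $\lambda\to0$. Let $u^{(p)}\cdot\xi$ be the error in predicting $\xi_n$ from the $p$ preceding values. Its variance $v_p$ decreases to a limit $v_\infty\geq2a^2$. We have $s_n=u^{(n-1)}\cdot\delta/v_{n-1}$, and $(u^{(n-1)}-u^{(p)})\cdot\xi$ has variance $v_p-v_{n-1}$. By the Cauchy--Schwarz inequality,
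\[
 v_\infty|s_n|\leq C_p\max_i|\delta_i|+\sqrt{2K(v_p-v_\infty)}.
\]
In view of (\ref{eq:Klow}), and since $p$ is arbitrary, $s_n=o(\sqrt K)$. By time reversal, $s_1=o(\sqrt K)$.

Put $g_i=\sum_j\rho(i-j)s_j$ for $i\in\Z$. Then $|g_i|\leq\sqrt{2K}$, and $g_i=\delta_i$ for $1\leq i\leq n$. With $s_0=s_{n+1}=0$,
\[
 \int|1-e^{i\lambda}|^2|\hat s|^2f=\sum_{i=0}^n(s_{i+1}-s_i)(g_{i+1}-g_i).
\]
Only the terms $i=0,k,n$ can be nonzero. Since $|s|\leq C\sqrt K$ and $h=o(\sqrt K)$, the sum is $o(K)$. Splitting $\int|\hat s|^2$ at $|\lambda|=\eps$, we get $|s|^2\leq2K/\inf_{|\lambda|<\eps}f(\lambda)+o(K)$ for every $\eps>0$. Hence $|s|^2=o(K)$.

(b) The first assertion is part of Lemma~\ref{le:split}. As $|\hat\delta|\leq C|h|/(|\lambda|+1/n)$, Lemma~\ref{le:toeplitz} gives $|s|^2\leq Ch^2\int(|\lambda|+1/n)^{-2D}$, which is the required upper bound. For $D>1/2$, the lower bound follows from $|s|\geq2K/|\delta|$.

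For $D\leq1/2$, take $m<\min(k,n-k)$, let $u_{k+j}=1/j$ for $1\leq|j|\leq m$, and let $u_i=0$ otherwise. Then $|\hat u|=2|\sum_{j\leq m}j^{-1}\sin j\lambda|\leq C\min(1,m|\lambda|)$, and
\[
 |h|\sum_{j=1}^m\frac1j=|u\cdot\delta|=|u^T\Sigma s|\leq|s|\Big(\int|\hat u|^2f^2\Big)^{1/2}.
\]
The choice $m=1$ gives $|s|\geq c|h|$. For $D=1/2$ and $m\asymp n$, the integral is $O(\log n)$, and we get $|s|^2\geq ch^2\log n$. \hfill$\Box$
\medskip

{\em Proof of Theorem~\ref{th:exp}.} Both $\mu$ and $\mu'$ are bounded, by Lemma~\ref{le:split}. Exchanging them replaces $s$ by $-s$, so the same argument proves both inequalities. We work under $P_\mu$. We claim that, given $\eps_1,A_1>0$, the number $R$ in (\ref{eq:Q}) can be chosen such that for large $n$
\begin{equation}\label{eq:claim}
 P\big(\max\{Q(s),Q(-s)\}>\eps_1K\big)\leq e^{-A_1n^D}.
\end{equation}

Divide the sites into blocks of lengths between $\ell$ and $2\ell$. Let $J$ be the union of the blocks that lack a high or a low site. We first show that, for any $0<\eps_2<1/2$, we can choose $R$ and $\ell$ such that for large $n$
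\begin{equation}\label{eq:few}
 P(\#J\leq\eps_2n,\ |\theta|\leq R)\geq1-e^{-A_1n^D}.
\end{equation}
Apply (\ref{eq:conc}) to the whole sample, with $x$ so large that the bound is at most $\frac12e^{-A_1n^D}$. Then choose $R$ so large that, outside the exceptional events, $|\theta|\leq R$ and at most $\eps_2n/4$ sites have $|\eta_j|>R$. The blocks in which these sites form a majority cover at most $\eps_2n/2$ sites. Given $\eta$, the other blocks belong to $J$ independently, with probabilities at most $2(1-\Phi(-2R/a))^{\ell/2}$. We choose $\ell$ so that this is less than $\eps_2/8$. By Hoeffding's inequality, these blocks contribute at most $\eps_2n/2$ sites to $J$, except with probability $e^{-cn}$. This proves (\ref{eq:few}).

On the event in (\ref{eq:few}), let $u=(s''+b\one)1_{J^c}$, where $b=\sum_{i\in J}s_i''/(n-\#J)$. Then $u$ and $s''$ have the same sum, $nb^2\leq4\eps_2|s''|^2$ and $|u|\leq3|s''|$. Since $s''-u=s''1_J-b1_{J^c}$, (\ref{eq:norm}) gives
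\[
 (s''-u)^T\Sigma(s''-u)\leq C(\eps_2n)^{1-D}|s''|^2 .
\]
Within each block outside $J$, move the positive entries of $u$ to a low site and the negative entries to a high site. The resulting vector $t$ is admissible. By (\ref{eq:dipole}), $(u-t)^T\Sigma(u-t)+C_R|t|^2\leq C_{R,\ell}|u|^2$. Writing $s-t=s'+(s''-u)+(u-t)$ and using Lemma~\ref{le:split}, we obtain
\[
 Q(s)\leq\big(C\vartheta^D+C_\vartheta\eps_2^{1-D}+C_{\vartheta,R,\ell}\,n^{D-1}\big)K,
\]
and the same bound for $Q(-s)$. Choosing first $\vartheta$ and then $\eps_2$ small proves (\ref{eq:claim}).

Now let $p=1+(A+1)/\eps$ and $\eps_1=1/(3p^2)$. By (\ref{eq:Z}), Lemma~\ref{le:Q} and Jensen's inequality,
\[
 Ee^{p(\Lambda-\Lambda_Y)}=Ee^{\Psi_Y(ps)+p\Psi_Y(-s)}\leq E\exp\big\{p^2\big(Q(s)+Q(-s)+2a^2|s|^2\big)\big\}.
\]
We always have $Q(\pm s)\leq2K$, and $|s|^2=o(K)$. For large $n$, the right-hand side is thus at most $e^K+e^{5p^2K-A_1n^D}$. Since $K\leq Ch_0^2n^D$, this is at most $2e^K$ if $A_1$ is large enough. Markov's inequality completes the proof. \hfill$\Box$

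\section{ARE of Rank Tests for LRD Data}
We test the hypothesis $H$ that the means are equal, with unknown common value, against a level shift of height $h$ after time $[n\tau]$. Let $n_X=n_X(\alpha,\beta,h)$ be the smallest sample size for which some test has level $\alpha$ and power at least $1-\beta$. Let $n_R$ be the corresponding number for tests based on the ranks. Clearly, $n_R\geq n_X$.

In setting (M), $\Lambda$ does not change when a constant is added to the data. Thus the Neyman--Pearson test of $\mu'$ against $\mu$ has the same level on all of $H$, and it is most powerful. With $z_\alpha=\Phi^{-1}(1-\alpha)$, it follows that
\begin{equation}\label{eq:nX}
 n_X=\min\{n:\sqrt{2K}\geq z_\alpha+z_\beta\}.
\end{equation}

\begin{theorem}\label{th:are}
Assume (A2), and fix $0<\tau<1$, $h_0>0$ and $\alpha_0<1/2$. Let $\alpha,\beta\in(0,\alpha_0]$ and $0<|h|\leq h_0$ vary in any way such that $\min(\alpha,\beta,|h|)\to0$. Then
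\[
 \frac{n_X(\alpha,\beta,h)}{n_R(\alpha,\beta,h)}\longrightarrow1 .
\]
This remains true if only tests based on the median signs $M$ are admitted.
\end{theorem}

\begin{remark}{\rm
(i) The cases $h\to0$, $\alpha\to0$, $\beta\to0$ and $\alpha=\beta\to0$ correspond to the efficiencies of Pitman, Bahadur, Hodges--Lehmann and Chernoff. The same proof applies to the signs $S$ when the initial level is known.
\\[1mm]
(ii) The theorem is false for i.i.d.\ Gaussian data. A rank test then keeps its level when all observations are drawn from the mixture $\tau N(0,1)+(1-\tau)N(h,1)$. The information per observation against this mixture is at most $\log2$, and it is strictly less than $\tau(1-\tau)h^2/2=\lim K/n$. By Stein's lemma, the limit superior of $n_X/n_R$ as $\alpha\to0$ is less than $1$ for every fixed $h\neq0$, and it tends to $0$ as $|h|\to\infty$.
}\end{remark}

{\em Proof of Theorem~\ref{th:are}.} By (\ref{eq:nX}), $n_X\to\infty$. Fix $b>1$ and consider the sample size $n=\lceil bn_X\rceil$. Put $\sigma=\sqrt{2K}$. By Theorem~\ref{th:loss}(b), there is an $\eps>0$ such that eventually $(1-4\eps)\sigma\geq z_\alpha+z_\beta$. We reject $H$ when
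\[
 \Lambda_M>-K+\sigma(z_\alpha+2\eps\sigma).
\]
The variable $\Lambda$ is $N(-K,\sigma^2)$ under $P_{\mu'}$ and $N(K,\sigma^2)$ under $P_\mu$. We apply Theorem~\ref{th:exp} with the tolerance $2\eps K=\eps\sigma^2$. For any $A$, the two error probabilities are eventually at most
\[
 \Phi(-z_\alpha-\eps\sigma)+2e^{-AK}\qquad\mbox{and}\qquad\Phi(-z_\beta-\eps\sigma)+2e^{-AK}.
\]
We have $\sigma\geq2z_{\alpha_0}>0$, and $\Phi(-z-x)\leq e^{-x^2/2}\Phi(-z)$ for $z,x\geq0$. Thus the first terms are at most $(1-c_1)\alpha$ and $(1-c_1)\beta$, where $c_1>0$ does not depend on $A$. Moreover, $\min(\alpha,\beta)\geq\Phi(-\sigma)\geq ce^{-2K}$, and $K$ is bounded away from zero. For sufficiently large $A$, we therefore have $2e^{-AK}\leq c_1\min(\alpha,\beta)$. So the test has level $\alpha$ and power at least $1-\beta$, and $n_R\leq\lceil bn_X\rceil$ eventually. \hfill$\Box$
\medskip

The test in this proof depends on $\tau$ and $h$. For shifts of fixed height, a single rank test attains the optimal exponent of the level against all alternatives. Write $\Lambda_M(k,h)$ for the log-likelihood ratio of $M$ when the shift $h$ occurs after time $k$. Let $h_1,h_2,\ldots$ enumerate the rationals, and put
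\[
 V_n=\frac1{n-1}\sum_{k=1}^{n-1}\sum_{j\geq1}2^{-j}\exp\Lambda_M(k,h_j).
\]

\begin{corollary}
Assume (A2). The rank test that rejects $H$ when $V_n\geq1/\alpha_n$ has level $\alpha_n$. For every fixed $\tau\in(0,1)$ and $h\neq0$, its power tends to $1$ if $\limsup K^{-1}\log(1/\alpha_n)<1$. If $\liminf K^{-1}\log(1/\alpha_n)>1$, the power of every level $\alpha_n$ test based on $X$ tends to $0$.
\end{corollary}

{\em Proof.} Under $H$, we have $EV_n=1$, which gives the level. By Pr\'ekopa's theorem, $\Lambda_M(k,h)$ is concave in $h$, and it vanishes at $h=0$. If $h_j=rh$ with $0<r<1$, it follows that $\log V_n\geq r\Lambda_M([n\tau],h)-\log n-j$. By Theorem~\ref{th:exp}, the right-hand side is at least $(r-o_P(1))K$ under the alternative. As $r$ can be arbitrarily close to $1$, the power tends to $1$. The last assertion holds because the maximal power is $\Phi(\sqrt{2K}-z_{\alpha_n})$. \hfill$\Box$

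\section{Detection Delay of Sign Procedures for LRD Data}
We now observe $X_i=\mu_0+h1_{\{i>\nu\}}+\xi_i$, $i=1,2,\ldots$, sequentially. The numbers $\mu_0$ and $h\neq0$ are known and fixed, and $\nu\in\{0,1,\ldots,\infty\}$ is unknown. We write $P_\nu$ and $E_\nu$ accordingly. A detection rule is a stopping time $T\geq1$ with $E_\infty T\geq\gamma$. The delays in the sense of Pollak (1985) and of Lorden (1971) are
\[
 \mathcal P(T)=\sup_\nu E_\nu[T-\nu\,|\,T>\nu],\qquad
 \mathcal L(T)=\sup_\nu\,\esssup E_\nu[(T-\nu)^+\,|\,\mathcal F_\nu],
\]
where $(\mathcal F_i)$ is the filtration of the available observations, that is, of the $X_i$ or of the $S_i$. We always have $\mathcal P(T)\leq\mathcal L(T)$. Define
\begin{equation}\label{eq:kgamma}
 k_\gamma=\left(\frac{2D\,\Gamma\big(\frac{1+D}2\big)^2f_*(0)}{h^2}\,\log\gamma\right)^{1/D}.
\end{equation}

\begin{theorem}\label{th:delay}
Assume (A2) and let $\gamma\to\infty$.

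{\rm (a)} Every detection rule based on the $X_i$ satisfies $\mathcal P(T)\geq(1-o(1))k_\gamma$, uniformly in $T$.

{\rm (b)} There are detection rules based on the signs $S_i$ with $\mathcal L(T)\leq(1+o(1))k_\gamma$.

The minimal delay is asymptotic to $k_\gamma$ under either criterion, both for the full data and for the signs.
\end{theorem}

\begin{remark}{\rm
(i) The value $k_\gamma$ does not depend on $\mu_0$. To first order, it does not matter at which fixed threshold the data are cut.
\\[1mm]
(ii) For i.i.d.\ data, Lorden's theorem gives the delay $2h^{-2}\log\gamma$, which is (\ref{eq:kgamma}) with $D=1$ and $f_*=1$. The signs then increase the delay by a factor larger than $1$. For $\mu_0=0$, this factor tends to $\pi/2$ as $h\to0$.
}\end{remark}

We first calculate the information that would be available if the infinite past were known. Write $f=|F|^2$, where $F(z)=(1-z)^{-d}F_*(z)$ is the outer function. Let $(\epsilon_i)$ be the standardized innovations of $(\xi_i)$. Define $b_j$ by $\sum_jb_jz^j=(1-z)^{d-1}/F_*(z)$, and put
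\[
 I_m=\sum_{j<m}b_j^2,\qquad N=\sum_{j<m}b_j\epsilon_{\nu+1+j}.
\]
Adding $h$ to $\xi_{\nu+1},\ldots,\xi_{\nu+m}$ amounts to adding $hb_j$ to $\epsilon_{\nu+1+j}$ for $j<m$. Consider the log-likelihood ratio of $P_\nu$ to $P_\infty$ based on $(\xi_i)_{i\leq\nu}$ and $X_{\nu+1},\ldots,X_{\nu+m}$. Under $P_\nu$, it equals $\frac12h^2I_m+hN$. The variable $N$ is independent of $(\xi_i)_{i\leq\nu}$, and $\Cov(N,\xi_i)=1_{\{i>\nu\}}$ for $i\leq\nu+m$.

\begin{lemma}\label{le:past}
Under (A2), $I_m\sim m^D/\big(D\,\Gamma(\frac{1+D}2)^2f_*(0)\big)$. The projection $N'$ of $N$ onto the span of $\xi_{\nu-p+1},\ldots,\xi_{\nu+m}$ satisfies $E(N-N')^2\leq CI_m\,m/p$ for $p\geq2$.
\end{lemma}

{\em Proof.} The function $\log|F_*|^2$ is the Poisson integral of $\log f_*$, so it is continuous on the closed disc. As $r\uparrow1$, the mass of $|1-re^{i\lambda}|^{2d-2}$ concentrates at $\lambda=0$. Hence
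\[
 \sum_jb_j^2r^{2j}=\int\frac{|1-re^{i\lambda}|^{2d-2}}{|F_*(re^{i\lambda})|^2}\sim\frac1{f_*(0)}\sum_j\psi_j^2r^{2j}.
\]
Karamata's Tauberian theorem gives $I_m\sim f_*(0)^{-1}\sum_{j<m}\psi_j^2$, which is the first assertion.

By Privalov's theorem on conjugate functions, $1/F_*$ is H\"older continuous of order $1/2$ on the circle. Its Fej\'er mean $w_l$ of order $l=[p/2]$ therefore approximates it uniformly within $Cl^{-1/2}$. By (\ref{eq:hosking}), $\int|(1-z)^d-A_l|^2f_0=v_l^0-1\leq C/l$. Thus the polynomial $A_lw_l$, of degree at most $p$, is within $Cp^{-1/2}$ of $1/F$ in $L^2(f)$. This means that $\epsilon_i$ is within $Cp^{-1/2}$ of the span of $\xi_{i-p},\ldots,\xi_i$. Consequently, $E(N-N')^2\leq Cp^{-1}(\sum_{j<m}|b_j|)^2\leq CI_m\,m/p$. \hfill$\Box$
\medskip

{\em Proof of Theorem~\ref{th:delay}.} By Lemma~\ref{le:past}, $\frac12h^2I_m\sim x^D\log\gamma$ when $m\sim xk_\gamma$.

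(a) Let $m=[xk_\gamma]$ with $0<x<1$, and let $x^D<y<1$. There is a $\nu$ with $P_\infty(T>\nu)>0$ and $P_\infty(T\leq\nu+m\,|\,T>\nu)\leq2m/\gamma$. Otherwise we would have $P_\infty(T>jm)\leq(1-2m/\gamma)^j$ for all $j$, and thus $E_\infty T\leq\gamma/2$. A change of measure now gives
\[
 P_\nu(T\leq\nu+m\,|\,T>\nu)\leq\gamma^y\,\frac{2m}\gamma+P\big(\tfrac12h^2I_m+hN>y\log\gamma\big)\longrightarrow0 .
\]
Hence $\mathcal P(T)\geq(1-o(1))m$, and we let $x\uparrow1$.

(b) Let $m=\lceil xk_\gamma\rceil$, where $x^D=1+6\eps$ and $\eps>0$. Let $p=\kappa m$ for an integer $\kappa$. A window of $p+m$ observations with a shift after the first $p$ is setting (S) with $\tau=\kappa/(\kappa+1)$. If the window ends at time $\nu+m$, then under $P_\nu$ we have $\Lambda=K+hN'$ and $K=\frac12h^2EN'^2$. By Lemma~\ref{le:past}, we can fix $\kappa$ so that, for large $\gamma$,
\begin{equation}\label{eq:window}
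 (1+4\eps)\log\gamma\leq K\leq(1+7\eps)\log\gamma,\qquad P\big(|h(N-N')|>\eps\log\gamma\big)\leq2\gamma^{-2}.
\end{equation}

We also need a crude test. We say that $r$ consecutive signs {\em indicate a change} if their average is closer to $2\Phi(\mu_0+h)-1$ than to $2\Phi(\mu_0)-1$. If all of them precede the change, or all of them follow it, this test errs with probability at most $4e^{-cr^D}$. To see this, apply Hoeffding's inequality given $\eta$. Then apply Gaussian concentration and (\ref{eq:norm}) to $r^{-1}\sum_j\Phi(\eta_j/a)$, which has Lipschitz constant $Cr^{-1/2}$. Fix an integer $\kappa'$ such that $m'=\kappa'm$ satisfies $\sum_{r\geq m'}4e^{-cr^D}\leq\gamma^{-2}$ for large $\gamma$.

Consider the following conditions at time $i$.
\begin{itemize}
\item[(C1)] $i\geq p+m$, and the last $p+m$ signs give $\Lambda_S\geq(1+\eps)\log\gamma$.
\item[(C2)] $m\leq i<p+m$, and the last $m$ signs indicate a change.
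\item[(C3)] For some $r$ with $m'\leq r\leq i$, the last $r$ signs indicate a change.
\end{itemize}
Let $\Delta_\nu$ be the smallest $r\geq1$ such that one of these holds at time $\nu+r$. Lorden's criterion also involves exceptional histories, after which the signs may be uninformative. We therefore add a fourth condition, which again depends only on $S_1,\ldots,S_i$.
\begin{itemize}
\item[(C4)] $E_i[\Delta_i\,|\,S_1,\ldots,S_i]>m+2$.
\end{itemize}
Let $T$ be the first time $i\geq1$ at which one of (C1)--(C4) holds.

By (C3), $E_\nu(\Delta_\nu-m')^+\leq\gamma^{-2}$. For $\nu\geq p$, let $\mathcal E_\nu$ be the event that $|h(N-N')|$ or $\Lambda-\Lambda_S$ exceeds $\eps\log\gamma$ in the window ending at $\nu+m$. By (\ref{eq:window}) and Theorem~\ref{th:exp}, $P_\nu(\mathcal E_\nu)\leq4\gamma^{-2}$. Outside $\mathcal E_\nu$, condition (C1) holds at time $\nu+m$ unless $hN<-\eps\log\gamma$. For $\nu<p$, let $\mathcal E_\nu=\{\Delta_\nu>m\}$. By (C2), this event has probability at most $4e^{-cm^D}$. In both cases,
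\[
 \Delta_\nu\leq m+m'1_{\{hN<-\eps\log\gamma\}}+G_\nu,\qquad G_\nu:=m'1_{\mathcal E_\nu}+(\Delta_\nu-m')^+ .
\]
The middle term is independent of $S_1,\ldots,S_\nu$, and its mean is at most $m'\gamma^{-c}\leq1$. In particular, $E_0\Delta_0\leq m+2$ for large $\gamma$. For $\nu\geq1$, on the event $\{T>\nu\}$, condition (C4) fails at time $\nu$ and $T-\nu\leq\Delta_\nu$. Hence $\mathcal L(T)\leq m+2$.

It remains to bound the false alarms. Condition (C4) implies $E_i[G_i\,|\,S_1,\ldots,S_i]>1$. As $S_1,\ldots,S_i$ have the same distribution under $P_i$ and $P_\infty$, it has $P_\infty$-probability at most $E_iG_i$. Since $E_\infty e^{\Lambda_S}=1$, condition (C1) has $P_\infty$-probability at most $\gamma^{-1-\eps}$. Summing over $i\leq2\gamma$, we obtain
\[
 P_\infty(T\leq2\gamma)\leq2\gamma\big(\gamma^{-1-\eps}+(4m'+2)\gamma^{-2}\big)+4(p+m+pm')e^{-cm^D}\longrightarrow0 .
\]
Thus $E_\infty T\geq\gamma$ for large $\gamma$. Letting $x$ decrease to $1$ sufficiently slowly proves (b).

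Finally, if we condition on $X_1,\ldots,X_i$ in (C4), the same argument bounds Lorden's delay for the filtration of the full data. Together with (a) and (b), this proves the last assertion. \hfill$\Box$

\end{document}
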